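# BEST CONSTANTS IN ESTIMATES FOR NORMS OF SIGNED SUMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how well a single choice of signs can make $\sum_1^n\pm f_i$ dominate the sum of $n$ Rademacher functions in all integral-uniform norms at once. For functions with values $\pm1$ the best constant tends to $1/\sqrt2$ as $n\to\infty$. For real functions normalized in $L_1$ and uniformly bounded in $L_3$, we find the exact asymptotic trade-off between the $L_1$ norm and the uniform norm. For this class we also show that the best constant in the comparison of largest averages over sets of measure $e^{-o(n)}$ tends to $1$. This determines the asymptotically best constant in a theorem of Grigoriev on a problem of Montgomery-Smith and Semenov.

## 1. INTRODUCTION

This paper concerns lower estimates for the sums

$$F_\theta(x)=\sum_{i=1}^n\theta_if_i(x),\qquad \theta_i=\pm1, \tag{1}$$

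where $f_1,\dots,f_n$ are real functions on a probability space $(X,\mu)$ and $\|f_i\|_1=1$. We use the notation $F_a$ for arbitrary $a\in\mathbb R^n$ as well. If $f^*$ is the decreasing rearrangement of $|f|$ and $0<t\le1$, put

$$f^{**}(t)=\frac1t\int_0^tf^*=\sup\Big\{\int fh\,d\mu:\ |h|\le 1/t,\ \|h\|_1\le1\Big\}.$$

On a nonatomic space this is the largest average of $|f|$ over a set of measure $t$.

A problem of Montgomery-Smith and Semenov [10], in the form given in [4], asks for signs such that

$$F_\theta^{**}(2^{-k})\ge c_0\sqrt{nk} \tag{2}$$

for all $k=1,\dots,n$. Let $R_n$ be the sum of $n$ Rademacher functions. Up to the value of the constant, the requirement is

$$F_\theta^{**}(t)\ge c\,R_n^{**}(t),\qquad 0<t\le1. \tag{3}$$

Grigoriev [4, Theorem 5] proved (2) for $k\le\log n$ under the condition

**(A)** $\|f_i\|_1=1$ and $\|f_i\|_3\le M$ for all $i$,

and in [5] he removed the $L_3$ bound in that range. Astashkin, Leśnik and Wojciechowski [1] proved (3), even for unequal norms $\|f_i\|_1$, with signs that depend on $t$. Klartag [7] proved a related theorem, giving Gaussian lower bounds for the tails of one marginal of a random vector. None of these works identifies the best constant.

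The tool of [4] is the *integral-uniform norm* of Kashin and Tzafriri [6],

$$\|f\|_{m,\infty}=\int_{X^m}\max_{j\le m}|f(x_j)|\,d\mu^m .$$

We have $\|f\|_{1,\infty}=f^{**}(1)$, and $\|f\|_{m,\infty}=m(m-1)\int_0^1f^{**}(t)\,t(1-t)^{m-2}dt$ for $m\ge2$. Thus (3) implies

$$\|F_\theta\|_{m,\infty}\ge c\,\|R_n\|_{m,\infty},\qquad m=1,2,\dots, \tag{4}$$

with the same $c$. The Rademacher system shows that $c\le1$, and one might expect it to be asymptotically extremal. We show that under (A) this is so for $t\ge e^{-o(n)}$, but not on the whole range.

In Section 2 we prove lower estimates under (A) and deduce the asymptotically best constant in Grigoriev's theorem. In Section 3 we construct an orthonormal system with values $\pm1$ for which every choice of signs satisfies

$$\Big(\frac{\|F_\theta\|_1}{\|R_n\|_1}\Big)^2+\Big(\frac{\|F_\theta\|_\infty}{\|R_n\|_\infty}\Big)^2\le1+o(1).$$

This matches the estimates of Section 2. In Section 4 we prove that *for systems with values $\pm1$ the best constants in (3) and (4) tend to $1/\sqrt2$*. For the whole class (A) and the whole range of $t$, we only show that they lie asymptotically between $1/2$ and $1/\sqrt2$.

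Below, $g$ is a standard Gaussian variable, $|\cdot|$ is the Euclidean norm, and

$$I(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r).$$

Jensen's inequality gives $\exp(\lambda R_n^{**}(t))\le2t^{-1}\cosh^n\lambda$ for $\lambda>0$. Hence, for $k\ge0$ and $0<r<1$,

$$R_n^{**}(e^{-k})\le\min\{n,\sqrt{2n(k+1)}\},\qquad R_n^{**}(e^{-k})\le rn\ \text{ if }\ k+1\le nI(r). \tag{5}$$

Since $g^{**}(e^{-k})\sim\sqrt{2k}$ as $k\to\infty$, (5) and the central limit theorem yield

$$R_n^{**}(t)\le(1+o(1))\sqrt n\,g^{**}(t)\quad\text{uniformly in }0<t\le1. \tag{6}$$

All terms $o(1)$ are uniform over the systems considered, and "with high probability" means with probability $1-o(1)$.

## 2. THE LOWER ESTIMATES FOR SYSTEMS BOUNDED IN $L_3$

In [4] the signs are either uniformly random or chosen to make the $L_1$ norm large. We shall instead take the signs of the $f_i$ at a random point and reverse each with probability about $(1-\rho)/2$.

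**Theorem 1.** *Let $M\ge1$, $0<\rho<1$ and $\varepsilon>0$. There are $\delta>0$ and $n_0$, depending only on these parameters, such that for $n\ge n_0$ every system satisfying* (A) *admits one choice of signs for which*

$$F_\theta^{**}(t)\ge\big(\sqrt{1-\rho^2}-\varepsilon\big)\sqrt n\,g^{**}(t),\qquad e^{-\delta n}\le t\le1, \tag{7}$$

$$F_\theta^{**}(2^{-n})\ge(\rho-\varepsilon)n, \tag{8}$$

$$F_\theta^{**}(t)\ge\big(\min\{\rho,1-\rho\}-\varepsilon\big)R_n^{**}(t),\qquad 0<t\le1. \tag{9}$$

**Corollary 1.** *Fix $M\ge1$ and integers $k_n\to\infty$ with $k_n=o(n)$. For the class* (A), *the best constant in* (3) *restricted to $t\ge2^{-k_n}$ tends to $1$. The best constant in* (2) *for $k=1,\dots,k_n$ tends to*

$$\inf_{k\in\mathbb N}\ k^{-1/2}g^{**}(2^{-k}).$$

The lower bounds in the Corollary follow from (6) and (7) with small $\rho$. The upper bounds follow by taking the Rademacher system and using the central limit theorem. The case $k_n=[\log n]$ is the setting of [4, Theorem 5].

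Two ideas in the proof are borrowed. Step 2 combines second moments with a two-dimensional central limit theorem, as in [4], [6]. The alternative in Step 4, between a heavy cap and a minoration of Sudakov type, is the one Klartag [7] uses for a direction with a fixed and a random component.

**Proof of Theorem 1.** It suffices to prove (7)–(9) with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. Put $\sigma=\sqrt{1-\rho^2}$, and let $\eta>0$ be small in terms of $\rho$ and $\varepsilon$.

**Step 1.** Write $y(x)=(f_i(x))_{1}^n$ and $s(x)=(\operatorname{sign}f_i(x))_1^n$, with $\operatorname{sign}0=1$. Let $D^3=2M^5/\eta^2$ and

$$X_0=\Big\{x:\ \sum|f_i(x)|\ge(1-\eta)n,\quad\sum|f_i(x)|^3\le D^3n\Big\}.$$

The Paley–Zygmund and Markov inequalities give $\mu X_0\ge\eta^2/(2M^2)$. On $X_0$ we have $|y|\le D\sqrt n$, so the seminorms

$$N_k(a)=(F_a\chi_{X_0})^{**}(e^{-k})$$

satisfy $N_k(a)\le D\sqrt n\,|a|$. They increase with $k$ and do not exceed $F_a^{**}(e^{-k})$.

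Let $v\in\{\pm1\}^n$ maximize $\|F_v\|_1$, and call the maximum $W$. Choose $x_0$ according to $\mu$ conditioned on $X_0$, and set

$$\psi=\rho s(x_0)\pm n^{-1/5}v .$$

By the triangle inequality, the sign can be chosen so that $\|F_\psi\|_1\ge n^{-1/5}W$. Given $x_0$, let $\theta_i$ be independent signs with means $\psi_i$. We shall prove that this $\theta$ satisfies all three estimates with probability at least $1/2-o(1)$. The symbol $\mathsf E_0$ denotes expectation given $x_0$.

Let $\theta^{(r)}$ be defined in the same way, with mean $rs(x_0)$ in place of $\psi$. We can couple $\theta$ and $\theta^{(\rho)}$ so that $\mathsf E|\theta-\theta^{(\rho)}|^2\le2n^{4/5}$. Then

$$\sup_k|N_k(\theta)-N_k(\theta^{(\rho)})|=o(n)\quad\text{with high probability}. \tag{10}$$

We shall also use the convex Poincaré inequality [2, Theorem 3.17].

**Proposition 1.** *A convex $A$-Lipschitz function of independent variables with values in $[-1,1]$ has variance at most $4A^2$.*

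In particular, the variance of $N_k(\theta)$ given $x_0$ is at most $4D^2n$.

**Step 2.** We show that for each fixed $t\in(0,1]$ the inequality in (7) holds with high probability. Fix $x_0$ and put $Z=F_{\theta-\psi}$, so that $\mathsf E_0\|Z\|_1\le M\sqrt n$. If $W\ge n^{4/5}$, then $\|F_\theta\|_1\ge n^{3/5}-\|Z\|_1$, which is more than enough. So suppose $W<n^{4/5}$.

Let $w(x)^2=\sum(1-\psi_i^2)f_i(x)^2$ be the variance of $Z(x)$. Then $\|w\|_1\ge(\sigma-o(1))\sqrt n$ and $\|w\|_2\le M\sqrt n$. Consequently the set

$$Y=\Big\{w\ge n^{0.45},\ \sum|f_i|^3\le n^{1.1}\Big\}$$

satisfies $\int_Yw\ge(\sigma-o(1))\sqrt n$. Splitting each $f_i(x)$ at the level $T=n^{1/15}$ gives

$$\iint\Big|\sum_i(1-\psi_i^2)f_i(x)f_i(x')\Big|\,d\mu(x)d\mu(x')\le TW+\frac{M^3n}{T^2}=o(n^{0.9}).$$

Put $\zeta=Z/w$ on $Y$. Outside a subset of $Y^2$ of measure $o(1)$, the correlation of $\zeta(x)$ and $\zeta(x')$ is $o(1)$. Their Lyapunov ratios are $O(n^{-1/4})$. So these pairs converge in law, uniformly, to a pair of independent standard Gaussians. Expanding the square, we obtain

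$$\mathsf E_0\Big(\int_Yb(x)\big[\phi_x(\zeta(x))-\mathsf E\phi_x(g)\big]d\mu\Big)^2=o(1) \tag{11}$$

whenever $\|b\|_2=O(1)$ and the functions $\phi_x$ are uniformly bounded and uniformly Lipschitz.

Choose an even Lipschitz function $0\le h\le1$, supported in some interval $[-T_0,T_0]$, with

$$\mathsf Eh(g)<t,\qquad\mathsf E|g|h(g)\ge(1-\varepsilon/2)\,t\,g^{**}(t).$$

By (11), $\int_Yh(\zeta)\le t$ with high probability. Next take $b=w/\sqrt n$ and

$$\phi_x(z)=h(z)\min\{|z+F_\psi(x)/w(x)|,\ 2T_0\}.$$

Since $\phi_x(z)+\phi_x(-z)\ge2|z|h(z)$, a second use of (11) gives, with high probability,

$$tF_\theta^{**}(t)\ge\int_Y|F_\theta|h(\zeta)\ge\int_Yw\,\phi_x(\zeta)\ge(\sigma-\varepsilon)\sqrt n\,t\,g^{**}(t).$$

A finite net of values of $t$ and monotonicity now give (7) on any fixed interval $[e^{-K},1]$.

**Step 3.** For smaller $t$ we need a minoration for biased signs with control of the constant. Its proof is postponed to the end of the section.

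**Lemma 1.** *Let $\rho,U>0$, $\rho+U<1$, $0<\eta<1/2$, and*

$$\Gamma=\Gamma(\rho,U)=\int_0^1\frac{(1-\omega)\,d\omega}{1-(\rho+U\omega)^2}.$$

*Let $y$ map a probability space $(X,\nu)$ into $[-L,L]^n$. Suppose that $k\ge k_0(\rho,U,\eta)$ and $B,\beta>0$ satisfy*

$$\sup_{c\in\mathbb R^n}\nu\{|y-c|^2<B\}\le e^{-k},\qquad2L\beta\le U,\qquad\Gamma\beta^2B\le(1-2\eta)k.$$

*Let $P$ be the law of independent signs with means $\psi_i\in[-\rho,\rho]$. Then there is a joint law of $(x,\theta)$, with marginals $\nu$ and $P$ and density at most $2e^k$ with respect to $\nu\times P$, for which*

$$\widetilde{\mathsf E}\langle\theta-\psi,y(x)\rangle\ge(1-\eta)\beta B,\qquad|\widetilde{\mathsf E}\langle\theta-\psi,z(x)\rangle|\le\sqrt{3k}\,\sup|z|$$

*for every bounded measurable $z:X\to\mathbb R^n$.*

To apply it, let $L=D^3/\eta^2$, and obtain $\hat y$ from $y$ by replacing the coordinates of modulus greater than $L$ by zero. On $X_0$ we have $|y-\hat y|\le\eta\sqrt n$. Put $B=(1-4\eta)^2n$ and

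$$A_k=\big\{x\in X_0:\ \mu\{x'\in X_0:\langle s(x),y(x')\rangle\ge\eta n\}<e^{-k}\big\}.$$

We claim that for every $c\in\mathbb R^n$ the set $E=\{x\in A_k:|\hat y(x)-c|^2<B\}$ satisfies

$$\mu E\le D\eta^{-1}e^{-k}. \tag{12}$$

Indeed, suppose $\mu E>0$. Let $x,x'$ be independent with law $\mu$ conditioned on $E$, and let $\bar y=\mathsf Ey(x)$. Then

$$\mathsf E\langle s(x),y(x)-y(x')\rangle\le\big(n\,\mathsf E|y-\bar y|^2\big)^{1/2}\le\big(n\,\mathsf E|y-c|^2\big)^{1/2}\le(1-3\eta)n.$$

Thus $\langle s(x),y(x')\rangle$ has mean at least $2\eta n$. As it never exceeds $Dn$, it is at least $\eta n$ with probability at least $\eta/D$. By the definition of $A_k$, this probability is at most $e^{-k}/\mu E$. This proves (12).

**Step 4.** Let $K\le k\le\delta n$, where $K$ is large and $\delta$ is small.

If $x_0\notin A_k$, then $N_k(s(x_0))\ge\eta n$, and Jensen's inequality gives

$$\mathsf E_0N_k(\theta)\ge N_k(\psi)\ge\rho\eta n-Dn^{4/5}\ge\sqrt{2kn}.$$

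When $\mu A_k<1/k$, this covers all $x_0$ except for a set of probability at most $1/(k\,\mu X_0)$.

When $\mu A_k\ge1/k$, let $\nu$ be $\mu$ conditioned on $A_k$, and fix any $x_0$. Apply Lemma 1 to $\pm\hat y$, with the sign chosen so that $\pm\int\langle\psi,y\rangle d\nu\ge0$. Use $\rho+\eta$, $\eta$ and $k'=(1-\eta)k$ in place of $\rho$, $U$ and $k$, and define $\beta$ by $\Gamma\beta^2B=(1-2\eta)k'$. The first hypothesis follows from (12) for large $K$, and the second holds for small $\delta$.

Given $\theta$, the point $x$ has density at most $2ke^{k'}\le e^k$ with respect to $\mu$. Also $\Gamma^{-1}\ge2(1-(\rho+2\eta)^2)$. Taking $z=y-\hat y$, we get for small $\eta$

$$\mathsf E_0N_k(\theta)\ge\pm\widetilde{\mathsf E}\langle\theta,y(x)\rangle\ge(1-\eta)\beta B-\eta\sqrt{3kn}\ge(\sigma-\varepsilon)\sqrt{2kn}.$$

In either case, Proposition 1 gives

$$\mathsf P\big\{N_k(\theta)<(\sigma-2\varepsilon)\sqrt{2kn}\big\}\le C(M,\rho,\varepsilon)/k .$$

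Sum this over $k=K(1+\varepsilon)^j\le\delta n$, $j\ge0$. For large $K$ the sum is less than $1/2$. By monotonicity, the relation $g^{**}(e^{-k})\sim\sqrt{2k}$ and Step 2, estimate (7) holds with probability at least $1/2-o(1)$.

**Step 5.** Fix $0<r\le\rho$ and $\tau>0$, and let $k=n(I(r)+\tau)$. For $z\in\{\pm1\}^n$ put

$$E_z=\big\{x\in X_0:\ |\langle z,s(x)\rangle-rn|\le n^{2/3},\ \langle z,y(x)\rangle\ge(1-2\eta)rn\big\}.$$

By Chebyshev's inequality, $x_0\in E_{\theta^{(r)}}$ with high probability. For $x\in E_z$ we have

$$\mathsf P\{\theta^{(r)}=z\mid x_0=x\}\le2^{-n}e^{nI(r)+o(n)}.$$

Summing over $z$, we see that the event $\{x_0\in E_{\theta^{(r)}},\ \mu E_{\theta^{(r)}}<e^{-k}\}$ has probability at most $e^{-\tau n+o(n)}$. Hence, with high probability,

$$N_k(\theta^{(r)})\ge(1-2\eta)rn. \tag{13}$$

Take $r=\rho$ and use (10). Since $I(\rho)<\ln2$, we get (8), and also (9) for $t\le e^{-n(I(\rho)+\tau)}$.

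For $r<\rho$, write $s=s(x_0)$ and consider

$$a_\pm=\frac{(\rho\mp r)s\pm(1-\rho)\theta^{(r)}}{1\mp r}.$$

Given $x_0$, each of these vectors has independent coordinates in $[-1,1]$ and mean $\rho s$. Rounding the coordinates independently to $\pm1$, without bias, produces the law of $\theta^{(\rho)}$. So $\mathsf E_0N_k(a_\pm)\le\mathsf E_0N_k(\theta^{(\rho)})$. Moreover,

$$(\rho+r)(1-r)a_+-(\rho-r)(1+r)a_-=2\rho(1-\rho)\theta^{(r)},$$

and the moduli of the two coefficients on the left add up to $2(\rho-r^2)\le2\rho$. Therefore

$$\mathsf E_0N_k(\theta^{(\rho)})\ge(1-\rho)\mathsf E_0N_k(\theta^{(r)}).$$

With (13), Proposition 1 and (10), this shows that $N_k(\theta)\ge(1-\rho)(1-4\eta)rn$ with high probability.

Use this on a fine finite net of values $r\in(0,\rho]$, with $\tau$ small in terms of $\delta$, $\eta$ and $\rho$. If $\delta n\le k\le n(I(\rho)+\tau)$ and $I(r_k)=(k+1)/n$, then some net point $r\ge(1-\eta)r_k$ has $n(I(r)+\tau)\le k$. By (5), we obtain (9) at $t=e^{-k}$. For $t\ge e^{-\delta n}$, estimate (9) follows from (6) and (7). The Theorem is proved.

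**Proof of Lemma 1.** We build the density by successive linear tilts, in the manner of the localization schemes of [3], and stop them separately for each $x$.

Start with $\Lambda_0=1$. Given $\theta_1,\dots,\theta_{i-1}$, call $x$ *active* at step $i$ if

$$\sum_{j<i}u_j(x)^2<\beta^2B\qquad\text{and}\qquad\Lambda_{i-1}(x)<e^{(1-\eta)k}.$$

Let $c_i$ be the mean of $y_i$ over the active set with respect to $\Lambda_{i-1}d\nu$, or $0$ if that set is null. Put $u_i=\beta(y_i-c_i)$ on the active set and $u_i=0$ elsewhere, and define

$$\Lambda_i=\Lambda_{i-1}\,\frac{1+\theta_i(\psi_i+u_i)}{1+\theta_i\psi_i}.$$

A point that becomes inactive stays inactive. Since $|u_i|\le U<1-\rho$, the last factor lies in $(0,2)$ and is bounded away from $0$. Thus $\Lambda_n\le2e^k$. As $\Gamma\ge1/2$, we also have

$$S:=\sum_iu_i^2\le\beta^2B+1\le3k.$$

For fixed $x$, the sequence $\Lambda_i$ is a $P$-martingale. For fixed $\theta$, the choice of $c_i$ gives $\int u_i\Lambda_{i-1}d\nu=0$, so $\int\Lambda_id\nu=1$. Hence the law with density $\Lambda_n$ has the required marginals.

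Under this law, the mean of $\theta_i$ given $x,\theta_1,\dots,\theta_{i-1}$ is $\psi_i+u_i$. So $\widetilde{\mathsf E}\langle\theta-\psi,z\rangle=\widetilde{\mathsf E}\langle u,z\rangle$, which proves the second assertion. Since $\widetilde{\mathsf E}u_ic_i=0$, we also get

$$\widetilde{\mathsf E}\langle\theta-\psi,y\rangle=\beta^{-1}\widetilde{\mathsf E}S.$$

It remains to show that $S\ge\beta^2B$ with probability at least $1-\eta$. The increment $\ln(\Lambda_i/\Lambda_{i-1})$ has modulus at most $C|u_i|$, where $C=C(\rho,U)$. By Taylor's formula, its conditional mean is

$$u_i^2\int_0^1\frac{(1-\omega)\,d\omega}{1-(\psi_i+u_i\omega)^2}\le\Gamma u_i^2.$$

Thus $\ln\Lambda_n$ is at most $(1-2\eta)k+\Gamma$ plus a centered martingale of variance at most $3C^2k$. It follows that $\Lambda_n\ge e^{(1-\eta)k}$ with probability $O(1/k)$.

If $\Lambda_n<e^{(1-\eta)k}$ and $S<\beta^2B$, then $x$ was always active, so $|y(x)-c|^2<B$. The vector $c=(c_i)$ depends on $\theta$ alone. This event therefore has probability at most $e^{(1-\eta)k}e^{-k}$. Both probabilities are less than $\eta/2$ for large $k$. $\square$

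## 3. THE UPPER ESTIMATE

We now show that the relation between the constants in (7) and (8) is exact. In a sum of Walsh functions, a high peak uses up a definite part of the $L_2$ norm. Adding many independent copies prevents the remainder from having a larger $L_1$ norm than a Gaussian variable with the same variance.

**Theorem 2.** *For every $n$ there is an orthonormal system of $n$ functions with values $\pm1$ such that, uniformly in $a\in[-1,1]^n$,*

$$\frac{\pi}{2n}\|F_a\|_1^2+\frac1{n^2}\|F_a\|_\infty^2\le1+o(1). \tag{14}$$

**Proof.** Let $L$ be the power of $2$ in $(n^{3/4}/2,\,n^{3/4}]$, let $p=\lceil n/L\rceil$, and let $(h(j,x))$ be a Hadamard matrix of order $L$. Take independent uniform variables $\epsilon_b\in\{\pm1\}$ and $x_b\in\{1,\dots,L\}$, for $b\le p$. The functions

$$f_{b,j}=\epsilon_b\,h(j,x_b)$$

are orthonormal. Keep any $n$ of them. Then $F_a=\sum_b\epsilon_bG_b(x_b)$, where $\mathsf EG_b^2\le L$ and $\sum_b\mathsf EG_b^2\le n$. With $A_b=\max|G_b|$, we have

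$$A:=\|F_a\|_\infty=\sum_bA_b\le n.$$

Replace each $G_b$ by zero at one point where $|G_b|=A_b$, and call the resulting sum $\widetilde F$. Then $\|F_a-\widetilde F\|_1\le A/L=o(\sqrt n)$, and

$$V:=\|\widetilde F\|_2^2\le n-\frac1L\sum_bA_b^2\le n-\frac{A^2}{n+L}. \tag{15}$$

The summands of $\widetilde F$ are independent and symmetric, with variances $v_b\le L$. For $0\le t\le n^{-2/5}$ we have $t^2L=o(1)$, so the characteristic function of $\widetilde F$ satisfies

$$\varphi(t)\ge\prod_b(1-t^2v_b/2)\ge\exp\big(-(1+o(1))t^2V/2\big).$$

Therefore

$$\|\widetilde F\|_1=\frac2\pi\int_0^\infty\frac{1-\varphi(t)}{t^2}\,dt\le(1+o(1))\sqrt{2V/\pi}+\frac4\pi n^{2/5}.$$

Together with (15), this proves (14). $\square$

Recall that $\|R_n\|_1\sim\sqrt{2n/\pi}$ and $\|R_n\|_\infty=n$. Theorems 1 and 2 give the following.

**Corollary 2.** *Fix $M\ge1$ and $\alpha,\beta\ge0$. The condition $\alpha^2+\beta^2\le1$ is necessary and sufficient for every system satisfying* (A) *to admit signs with*

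$$\|F_\theta\|_1\ge(\alpha-o(1))\|R_n\|_1,\qquad\|F_\theta\|_\infty\ge(\beta-o(1))\|R_n\|_\infty .$$

*Even for orthonormal systems with values $\pm1$, the constants in* (3) *and* (4) *cannot exceed $1/\sqrt2+o(1)$.*

For the last assertion, take $m=1$ and $m\to\infty$ in (4).

**Remark.** In the example, $F_\theta^{**}(1/2)\le\sqrt{2V}+o(\sqrt n)$. By (15), the cases $k=1$ and $k=n$ of (2) force $c_0^2\le2(1-c_0^2)+o(1)$. So no constant $c_0>\sqrt{2/3}$ is possible in the problem as stated in [4].

## 4. THE BEST CONSTANT FOR FUNCTIONS WITH VALUES $\pm1$

From now on $\rho=1/\sqrt2$. With this choice, (7) and (8) give the constant $1/\sqrt2$ at both ends of the range. For functions with values $\pm1$ we show that the same signs lose nothing in between.

**Theorem 3.** *Let $\varepsilon>0$ and $n\ge n_0(\varepsilon)$. Any $n$ measurable functions with values $\pm1$ admit signs for which* (3) *and* (4) *hold with $c=1/\sqrt2-\varepsilon$. Neither statement is true with $c=1/\sqrt2+\varepsilon$.*

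**Proof.** The second assertion is contained in Corollary 2. For the first we need a statement about binary codes. It says that a noisy copy of a suitable word is well correlated with some other word.

**Lemma 2.** *Let $0<r<1$, $\tau>0$ and $n\ge n_0(r,\tau)$. Let $y_1,\dots,y_m\in\{\pm1\}^n$, repetitions allowed, with $m\ge e^{n(r^2/2+\tau)}$. Let $\theta^j$ be a vector of independent signs with mean $\rho y_j$. Then for some $j$*

$$\mathsf E\max_{l\ne j}|\langle\theta^j,y_l\rangle|\ge(\rho r-\tau)n. \tag{16}$$

Assume the Lemma for the moment. Use the random signs of Section 2, noting that now $X_0=X$ and $s=y$. Besides $x_0$, choose independent points $x_1,\dots,x_m$ with law $\mu$, where $m=[e^{n(r^2/2+2\tau)}]$, and put $y_l=y(x_l)$.

Applying Lemma 2 to the indices that violate (16), we see that there are fewer than $e^{n(r^2/2+\tau)}$ of them. By exchangeability, the index $0$ violates (16) with probability at most $e^{-\tau n}$. Proposition 1 then shows that, with high probability,

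$$\max_{1\le l\le m}|F_{\theta^{(\rho)}}(x_l)|\ge(\rho r-2\tau)n.$$

The points $x_1,\dots,x_m$ are independent of $\theta^{(\rho)}$. If the set $\{|F_{\theta^{(\rho)}}|\ge(\rho r-2\tau)n\}$ has measure less than $1/(2m)$, they all miss it with conditional probability at least $1/2$. So its measure is at least $1/(2m)$ with high probability. By (10), with high probability,

$$F_\theta^{**}\big(e^{-n(r^2/2+3\tau)}\big)\ge(\rho r-3\tau)n.$$

Take a fine finite net of values $r\in(0,1)$, and take $\tau$ small in terms of $\delta$ and $\varepsilon$. With high probability we get

$$F_\theta^{**}(e^{-k})\ge(\rho-\varepsilon)\min\{n,\sqrt{2n(k+1)}\}\qquad\text{for all }k\ge\delta n.$$

Since (7) holds with probability at least $1/2-o(1)$, some $\theta$ satisfies both estimates. By (5) and (6), this proves the Theorem.

**Proof of Lemma 2.** We treat large and small $r$ separately. In both cases we use the following consequence of the power series for $I$:

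$$I(b)\le\tfrac12b^2(1+b^2/3),\qquad0\le b\le\rho. \tag{17}$$

**Step 1.** Suppose $r\ge0.144$. We combine a list argument of Elias–Bassalygo type (see [8, Ch. 17]) with the bound of McEliece, Rodemich, Rumsey and Welch [9].

**Proposition 2.** *Fix $0<q<1$, and put $\xi=(1-\sqrt{1-q^2})/2$ and $H(\xi)=-\xi\ln\xi-(1-\xi)\ln(1-\xi)$. A subset of $\{\pm1\}^d$ whose distinct elements have inner products less than $qd$ has at most $e^{dH(\xi)+o(d)}$ elements.*

For $1/5\le b\le\rho$ put

$$\lambda=\frac{1-\rho}{1-b},\qquad q=\frac{2b}9,\qquad S=\frac{2+7\lambda}9,\qquad V=\lambda b+(1-\lambda)q=bS.$$

At $b=1/5$ we have $V<0.1015<0.144\rho$, and at $b=\rho$ we have $V=\rho$. So we can choose $b\in[1/5,\rho)$ with $V=\rho r$. We claim that

$$\lambda I(b)+(1-\lambda)H(\xi)\le r^2/2. \tag{18}$$

Indeed, $4\xi(1-\xi)=q^2$ and $1/2025\le\xi\le0.01$, so

$$H(\xi)\le\xi\ln(e/\xi)\le\frac{8.62}{3.96}\,q^2\le\frac{b^2}9.$$

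By (17), the left side of (18) is at most $\frac12b^2S(1+b^2/3)$. The right side equals $b^2S^2$. It thus suffices to check that

$$2S-1=\frac{14\lambda-5}9\ge\frac{b^2}3.$$

At $b=1/5$ the left side exceeds $0.0139$, and the right side is $1/75$. On $[1/5,\rho]$ the derivative of the left side exceeds $0.7$, and that of the right side is less than $0.5$. This proves (18).

**Step 2.** Choose $j$ uniformly from $\{1,\dots,m\}$. Independently, form a set $J$ by including each coordinate independently with probability $\lambda$. On $J$ let $\theta_i$ be independent signs with means $by_{j,i}$, and off $J$ put $\theta_i=y_{j,i}$. Since $\lambda b+1-\lambda=\rho$, the law of $\theta$ given $j$ is that of $\theta^j$.

With $z=\theta|_J$, define the list

$$\mathcal L(J,z)=\Big\{l:\ \Big|\sum_{i\in J}z_iy_{l,i}-\lambda bn\Big|\le n^{2/3}\Big\}.$$

With high probability, $||J|-\lambda n|\le n^{2/3}$ and $j\in\mathcal L(J,z)$. Call a member $l$ of the list *isolated* if

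$$\sum_{i\notin J}y_{l,i}y_{l',i}<q(n-|J|)$$

for every other member $l'$.

Fix $J$ of the indicated size. By Proposition 2, each list has at most $e^{n(1-\lambda)H(\xi)+o(n)}$ isolated members. For $l\in\mathcal L(J,z)$, the probability of $z$ given $J$ and $j=l$ is at most $2^{-|J|}e^{n\lambda I(b)+o(n)}$. Summing over $z$ and using (18), we find that $j$ is an isolated member of its list with probability at most

$$m^{-1}e^{nr^2/2+o(n)}=o(1).$$

So with high probability some $l\ne j$ has $\langle\theta,y_l\rangle\ge(V-o(1))n$. This gives (16) on average over $j$, and hence for some $j$.

**Step 3.** Now suppose $r<0.144$. Put $\kappa=r^2/2$, and keep only $m=\lceil e^{\kappa n}\rceil$ of the vectors. We may assume that

$$|\langle y_j,y_l\rangle|<(r-\tau)n\qquad(j\ne l), \tag{19}$$

since otherwise (16) follows from Jensen's inequality.

Let $u=\sqrt r<0.38$ and $a=u^3$, and let $d$ be the least even integer with $d\ge a^2n$. We use Sidelnikov's inequality [11]:

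$$\sum_{j,l}\langle y_j,y_l\rangle^d=\sum_{i_1,\dots,i_d}\Big(\sum_jy_{j,i_1}\cdots y_{j,i_d}\Big)^2\ge m^2\,\mathsf ER_n^d.$$

It follows by keeping the tuples in which every index occurs an even number of times. Since $\mathsf P\{R_n\ge an\}=e^{-nI(a)+o(n)}$, and $I(a)\le0.501a^2$ by (17), for large $n$ we have

$$\frac1{m^2}\sum_{j,l}\Big(\frac{\langle y_j,y_l\rangle}n\Big)^d\ge(0.605a)^{a^2n}.$$

The diagonal contributes $1/m$. This is negligible, because

$$a^2\ln\frac1{0.605a}\le\kappa\,r\Big(3\ln\frac1r+1.01\Big)<0.99\kappa.$$

An inner product takes at most $n+1$ values. So there are an index $j$, a number $q\in(0,r-\tau)$, a fixed sign, and a set $\mathcal S\not\ni j$ such that $\langle y_j,y_l\rangle=\pm qn$ for $l\in\mathcal S$, and

$$|\mathcal S|\ge m\,(q_0/q)^{a^2n},\qquad q_0:=0.6a=0.6ur.$$

As $|\mathcal S|<m$, we have $q>q_0$. The inequality $u(1-0.6u)\le0.3$ gives $a^2/q_0\le\kappa/(r-q_0)$. Therefore

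$$\frac{\ln|\mathcal S|}n\ge\kappa-\frac{a^2}{q_0}(q-q_0)\ge\kappa\,\frac{r-q}{r-q_0}\ge\kappa\Big(\frac{r-q}{r-q_0}\Big)^2=\frac{(r-q)^2}{2(1-0.6u)^2}. \tag{20}$$

**Step 4.** We apply Lemma 1 to the vectors $\pm y_l$, $l\in\mathcal S$, with the uniform measure. Take $\psi=\rho y_j$, a small $\eta=\eta(r,\tau)$, and

$$L=1,\quad U=2\rho r,\quad B=(1-r-\eta)n,\quad\beta=\rho\,\frac{r-q}{1-r},\quad k=\ln(\eta|\mathcal S|).$$

Here $\rho+U<1$, and $k\to\infty$ by (20).

By (19), any $h$ of these vectors have mean squared distance at least $(1-1/h)(1-r)n$ from their centroid. Hence a ball of squared radius $B$ contains at most $1/\eta$ of them; this is the usual Johnson argument. The first hypothesis of Lemma 1 follows. The second holds because $q>0.6ur\ge r^2$.

For the third, put $\gamma=4.6r<2/3$. Then

$$\Gamma=\int_0^1\frac{2(1-\omega)\,d\omega}{1-4r\omega-4r^2\omega^2}\le\int_0^1\frac{2(1-\omega)\,d\omega}{1-\gamma\omega}\le1+\frac\gamma3+\frac{\gamma^2}6+\frac{\gamma^3}{10(1-\gamma)}\le1+2.7u^2.$$

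For $0<u\le0.38$ it follows that

$$\Gamma(1-0.6u)^2\le(1+2.7u^2)(1-1.06u)<1-u^2.$$

The last inequality is equivalent to $3.7u-2.862u^2<1.06$, whose left side increases on this interval and is less than $1$ at $u=0.38$. By (20),

$$\Gamma\beta^2B\le\frac{\Gamma(1-0.6u)^2}{1-r}\,\ln|\mathcal S|.$$

The fraction is less than $1$ and depends only on $r$. So the third hypothesis holds for small $\eta$ and large $n$. Lemma 1 now yields

$$\mathsf E\max_{l\in\mathcal S}|\langle\theta^j,y_l\rangle|\ge\rho qn+(1-\eta)\beta B\ge(\rho r-\tau)n.$$

This proves Lemma 2 and completes the proof of Theorem 3. $\square$

**Remark.** The proof of Lemma 2 uses the fact that $y(x)$ coincides with its sign vector. For the class (A) with a fixed $M>1$, estimate (9) with $\rho=1/2$ and Corollary 2 place the best constants in (3) and (4) between $1/2-o(1)$ and $1/\sqrt2+o(1)$. We do not know whether they tend to $1/\sqrt2$. For the signs of Section 2 with $\rho=1/\sqrt2$, only the range $2^{-n}<t<e^{-\delta n}$ remains in question.
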